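# No Fixed Slingshot Interval Suffices for Reverse KL Perturbation: Sharp Thresholds for Entropic Perturbed Mirror Descent in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how often Adaptively Perturbed Mirror Descent (APMD) may update its slingshot strategy. We consider the entropy regularizer and full feedback in two-player zero-sum matrix games with payoffs in $[-1,1]$. The perturbation strength $\mu$ is sufficiently large, and the constant learning rate satisfies $\eta\mu\le 1/2$. With reverse KL perturbation, convergence is known when every perturbed game is solved exactly. We show that no fixed update interval $T_\sigma\ge2$ can replace this idealization: in a large enough cyclic rock-paper-scissors game, suitable initial strategies keep the gap at least $4/5$ at every iteration. With $d$ actions, the critical interval in this game is $\ln d/\ln\frac{1}{1-\eta\mu}$, up to an additive $O(\ln\ln d)$. We also find an explicit critical value $\alpha_c(\eta\mu,T_\sigma)>0$ for $\alpha$-divergence perturbation. For $\alpha\ne\alpha_c$, and $\mu$ large in terms of $\alpha$, $\eta\mu$ and $T_\sigma$, APMD converges in all such games from all fully mixed starts exactly when $\alpha_c<\alpha\le1$.

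## 1. Introduction

Payoff perturbation stabilizes learning in games by pulling each player toward an anchoring strategy. Since the pull also moves the equilibrium, the anchor has to be refreshed. In the APMD algorithm of Abe et al. (2024), this anchor, called the *slingshot*, is replaced by the current strategy every $T_\sigma$ iterations.

For squared $\ell^2$ perturbation, Abe et al. analyze the algorithm as it is run. For other divergences, their convergence theorems concern an ideal process, in which each slingshot is the exact equilibrium of the preceding perturbed game. These theorems cover Bregman divergences, reverse KL divergence, and the $\alpha$- and Rényi divergences with $\alpha\in(0,1)$.

Implementations use a finite interval. In particular, reverse KL perturbation with the entropy regularizer is the M2WU algorithm of Abe et al. (2023), whose full-feedback experiments use $T_\sigma=100$. The iterates within an interval converge geometrically, so one might expect a long interval to be as good as an exact solution.

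We show that this expectation is false, and we measure how long the interval must be. Throughout, the regularizer is entropy, the game is a zero-sum matrix game, $\mu$ is large relative to the payoffs, $\eta\mu\le1/2$, and $T_\sigma\ge2$.

Our contributions are threefold. First, for reverse KL perturbation and every fixed $T_\sigma$, we give a game in which the gap never falls below $4/5$, even from the uniform start. Second, we prove a matching sufficient condition, which locates the critical interval in $d$-action cyclic rock-paper-scissors up to $O(\ln\ln d)$. Third, we classify the $\alpha$-divergences for each finite interval, apart from one boundary value. Truncating the inner iteration shrinks the known range $[0,1]$ to $(\alpha_c,1]$. Reverse KL is the endpoint $\alpha=0$, so every truncation loses it.

## 2. Preliminaries

**Matrix games.** A game is a matrix $A\in[-1,1]^{d_1\times d_2}$. For a profile $\pi=(\pi_1,\pi_2)$, the payoff vectors are $q_1(\pi)=A\pi_2$ and $q_2(\pi)=-A^\top\pi_1$. The *advantage* of action $j$ of player $i$ is
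$$a_{ij}(\pi)=q_{ij}(\pi)-\langle\pi_i,q_i(\pi)\rangle .$$

**Nash equilibrium and gap function.** The gap is $\mathrm{GAP}(\pi)=\sum_i\max_j a_{ij}(\pi)$, and it vanishes exactly at Nash equilibria. The *margin* of an equilibrium $\pi^*$ is
$$\min_{i,j}\big(\pi^*_{ij}-a_{ij}(\pi^*)\big)\in[0,1].$$
Margin at least $\delta>0$ means that every action either has probability at least $\delta$, or is unused and suboptimal by at least $\delta$. By strict complementarity, every matrix game has an equilibrium with positive margin (Goldman and Tucker, 1956).

**Divergences.** We take $G(\pi_i,\sigma_i)=\sum_j\sigma_{ij}f(\pi_{ij}/\sigma_{ij})$, where $f\in C^4(0,\infty)$, $f''>0$, $f(1)=f'(1)=0$ and $f''(1)=1$. The *index* of $f$ is
$$\alpha=2+f'''(1).$$
The $\alpha$-divergence, given by $f'(x)=(x^{\alpha-1}-1)/(\alpha-1)$, has index $\alpha$. The cases $\alpha=0,1,2$ are reverse KL, KL (as a limit) and Pearson's $\chi^2$. Jensen–Shannon divergence, after scaling, has index $1/2$.

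**The cyclic game.** In the game $\mathcal R_d$, the actions are $\mathbb Z_d$, and action $j$ beats $j-1$ and ties with every nonadjacent action:
$$(A\pi)_j=\pi_{j-1}-\pi_{j+1}.$$
The uniform profile is an equilibrium with margin $1/d$. We call a start *concentrated* if both players use the same strategy and all but one of its coordinates lie in $[e^{-d},d^{-14}]$. For large $d$, these starts contain a nonempty open set of symmetric profiles.

**Other notations.** KL divergences and inner products of profiles are summed over the players. We write
$$h=1/\mu,\quad \theta=\eta\mu\in(0,\tfrac12],\quad n=T_\sigma\ge2,$$
$$b_t=1-(1-\theta)^t,\quad \omega_t=\theta(1-\theta)^{n-1-t},\quad \lambda=(1-\theta)^{3/4}.$$
Thus $\eta=\theta h$ and $\sum_{t<n}\omega_t=b_n$. We always assume $h\le h_0$, for a sufficiently small $h_0$ depending only on $f$. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $f$.

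## 3. Slingshot Updates with a Finite Interval

### 3.1. Update Rule

APMD with the entropy regularizer starts from a fully mixed $\pi^0$ and sets $\sigma^k=\pi^{kn}$. For $kn\le t<(k+1)n$, it updates
$$\pi^{t+1}_{ij}\propto\pi^t_{ij}\exp\Big(\eta\big[q_{ij}(\pi^t)-\mu f'(\pi^t_{ij}/\sigma^k_{ij})\big]\Big).\tag{1}$$
Multiplying the payoffs by $s$ has the same effect as replacing $(\eta,\mu)$ by $(s\eta,\mu/s)$. Our counterexamples therefore apply to every pair with $\eta\mu\le1/2$, once the payoffs, and with them the gap, are rescaled.

### 3.2. Dynamics within One Interval

Fix an interval with slingshot $\sigma$, and restart the clock so that $\pi^0=\sigma$. Define
$$u^t_{ij}=\ln\frac{\pi^t_{ij}}{\sigma_{ij}},\quad a=a(\sigma),\quad \|z\|_\sigma^2=\sum_{i,j}\sigma_{ij}z_{ij}^2,\quad V=V(\sigma)=\|a\|_\sigma^2\le2 .$$
Let $g(z)=f'(e^z)$ and $r(z)=z-g(z)$. Taylor expansion gives
$$r(z)=\tfrac12(1-\alpha)z^2+O(|z|^3),\qquad r'(z)=O(|z|).$$

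The first lemma gives estimates that are uniform in the game and in $n$. Its last bound shows that the inner iteration is stable.

**Lemma 3.1.** *We have $\|u^t\|_\infty\le4h$. In each of the norms $\|\cdot\|_\infty$ and $\|\cdot\|_\sigma$,*
$$\|u^t-hb_ta\|\le Ch^2b_t\|a\|,$$
$$\|u^{t+1}-u^t-\eta(1-\theta)^ta\|\le C\eta h\|a\|,\qquad \|u^{t+1}-u^t\|\le2\eta\lambda^t\|a\|.$$

The second lemma isolates a drift shared by all actions of a player. Put
$$m_i^t=\theta\langle\pi_i^t,g(u_i^t)\rangle-\mathrm{KL}(\pi_i^t,\pi_i^{t+1}),\quad M_i=\sum_{t<n}(1-\theta)^{n-1-t}m_i^t,\quad M=M_1+M_2,$$
and define the *critical index*
$$\alpha_c=\frac{\theta(1-\theta)^{n-1}b_n}{B}>0,\qquad B=\sum_{t<n}\omega_tb_t^2 .\tag{2}$$

**Lemma 3.2.** *For every action,*
$$u_{ij}^{t+1}=u^t_{ij}-\theta g(u^t_{ij})+\eta a_{ij}(\pi^t)+m_i^t,\tag{3}$$
$$u^n_{ij}=M_i+\sum_{t<n}\omega_t\big[ha_{ij}(\pi^t)+r(u^t_{ij})\big].\tag{4}$$
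*For every equilibrium $\pi^*$,*
$$\mathrm{KL}(\pi^*,\sigma)-\mathrm{KL}(\pi^*,\pi^n)=M+\sum_{t<n}\omega_t\sum_{i,j}\big[h\pi^t_{ij}|a_{ij}(\pi^*)|+\pi^*_{ij}r(u^t_{ij})\big].\tag{5}$$
*Moreover, $|m_i^t|\le C\theta h^2V$, $|M_i|\le Ch^2V$, and*
$$M=\tfrac12h^2V\big(B(\alpha-\alpha_c)+O(h)\big).\tag{6}$$
*For reverse KL divergence, $-C\eta^2\lambda^{2t}V\le m_i^t\le0$ and*
$$-C\theta h^2(1-\theta)^nV\le M\le-\tfrac14\eta^2(1-\theta)^nV.\tag{7}$$

Inequality (7) is the source of the failure. Under reverse KL perturbation, an action of zero advantage loses probability in the first step of an interval. The perturbation then repairs all but a fraction of about $(1-\theta)^n$ of the loss. The slingshot update makes the remainder permanent.

## 4. Convergence Thresholds for Reverse KL Perturbation

### 4.1. Short and Long Intervals

**Theorem 4.1.** *Let $G$ be reverse KL divergence. There are absolute constants $\mu_0,c_0>0$ such that the following hold whenever $\mu\ge\mu_0$, $\theta=\eta\mu\le1/2$ and $T_\sigma\ge2$.*

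*(i) There is $d_0=d_0(\eta,\mu)$ such that, if $d\ge d_0$ and*
$$(1-\theta)^{T_\sigma}\ge\frac{1600\ln d}{\eta^2d},$$
*then every concentrated start in $\mathcal R_d$ gives $\mathrm{GAP}(\pi^t)\ge4/5$ for all $t\ge0$.*

*(ii) If a game has an equilibrium with margin $\delta$ and $(1-\theta)^{T_\sigma}\le c_0\delta$, then $\pi^t$ converges to a Nash equilibrium from every fully mixed start.*

Thus every game is solved by some finite interval, but no interval solves every game.

**Corollary 4.2.** *Fix $\eta$ and $\mu$ as in Theorem 4.1. Asymptotic constants below may depend on them.*

*(a) Let $T^*=\ln d/\ln\frac1{1-\theta}$ with $d$ large. In $\mathcal R_d$, APMD converges from all fully mixed starts if $T_\sigma\ge T^*+O(1)$. It fails from all concentrated starts if $2\le T_\sigma\le T^*-O(\ln\ln d)$.*

*(b) For every $T_\sigma\ge2$, there is a game with $e^{O(T_\sigma)}$ actions in which the uniform start gives $\mathrm{GAP}(\pi^t)\ge4/5$ for all $t$.*

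*(c) Let the $k$-th interval have length $n_k\ge2$. If $(n_k)$ is bounded, APMD fails from the uniform start in some game. If $n_k\to\infty$, it converges in every game from every fully mixed start.*

Since the gap bound holds at every iteration, selecting the best iterate does not help. The constants are not optimized, and the counterexamples are much larger than the games in the experiments of Abe et al. (2023; 2024).

### 4.2. Proof Sketch of Theorem 4.1

Complete proofs are in Appendix B. In $\mathcal R_d$, a symmetric profile remains symmetric, so we drop the player index. Then $a_j=\sigma_{j-1}-\sigma_{j+1}$ and $V=2\sum_j\sigma_ja_j^2$.

**(1) A trapping region.** From a concentrated start, the probability mass passes from $j$ to $j+1$, then to $j+2$, and so on. Every handover lowers the log-probability of the distant actions by a small amount. An action waits through almost $d$ handovers before its next turn. The accumulated loss keeps the strategy concentrated.

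**Lemma 4.3.** *For all $c_1\in(0,1)$ and $C_1\ge1$, there is $d_0$ with the following property. Let $d\ge d_0$, and let $(\sigma^k)$ be fully mixed strategies on $\mathbb Z_d$ with $\sigma^0$ concentrated. Suppose that for each $k$, with $\sigma=\sigma^k$ and $u_j=\ln(\sigma_j^{k+1}/\sigma_j^k)$, there is $\beta\in[c_1,1/200]$ such that for all $j$:*

- *(T1) $|u_j-\beta a_j|\le\beta/100$;*
- *(T2) $-C_1(\sigma_{j+1}+V)\le u_j\le C_1\sigma_{j-1}-\frac{100\ln d}{d}V$;*
- *(T3) if $a_{j+1}\ge2/5$, then $u_{j+1}+u_{j-1}\ge c_1-C_1(\sigma_{j+2}+V)$.*

*Then $\max_ja_j(\sigma^k)\ge0.44$ for every $k$.*

**(2) Short intervals satisfy the trapping conditions.** We state this step for general $f$, so that Section 5 can use it too.

**Lemma 4.4.** *Let $\alpha<1$, and run APMD in $\mathcal R_d$ from a symmetric start. Then (T1), (T3) and the lower bound in (T2) hold with constants depending only on $f,\eta,\mu$. In addition, $u_j\le3h\sigma_{j-1}-\gamma V$ in each of the following cases:*

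- *$G$ is reverse KL divergence and $\gamma=\eta^2(1-\theta)^n/16$;*
- *$\alpha<\alpha_c$, $h$ is small enough in terms of $f,\theta,n$, and $\gamma=h^2B(\alpha_c-\alpha)/16$.*

**(3) Long intervals give descent.** When $(1-\theta)^n\le c_0\delta$, the sum in (5) outweighs the negative term $M$. The following lemma turns descent into convergence.

**Lemma 4.5.** *Suppose $r\ge0$ on $[-4h,4h]$, and let $\pi^\circ$ be an equilibrium with positive margin. Suppose there is $c>0$ such that*
$$\mathrm{KL}(\pi^*,\sigma^{k+1})\le\mathrm{KL}(\pi^*,\sigma^k)-cV(\sigma^k)$$
*for all large $k$ and all equilibria $\pi^*$ in a fixed neighborhood of $\pi^\circ$. Then $\pi^t$ converges to a Nash equilibrium. The interval lengths may depend on $k$.*

## 5. Beyond Reverse KL Perturbation

For other divergences, convergence is governed by the index.

**Theorem 5.1.** *Fix $f$ with index $\alpha$, $\theta\in(0,1/2]$ and $T_\sigma\ge2$, and define $\alpha_c$ by (2). There is $\mu_0=\mu_0(f,\theta,T_\sigma)$ such that the following hold for $\mu\ge\mu_0$ and $\eta=\theta/\mu$.*

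*(i) Suppose $\alpha_c<\alpha<1$, or $G$ is KL divergence and $\alpha_c<1$. Then $\pi^t$ converges to a Nash equilibrium in every game from every fully mixed start.*

*(ii) Suppose $\alpha<\min(\alpha_c,1)$. Then for all large $d$, every concentrated start in $\mathcal R_d$ gives $\mathrm{GAP}(\pi^t)\ge4/5$ for all $t$.*

*(iii) Suppose $\alpha>1$. Then in matching pennies, $\liminf_t\mathrm{GAP}(\pi^t)\ge1$ for every fully mixed start outside some compact set of fully mixed profiles.*

*(iv) Suppose $G$ is KL divergence and $\alpha_c>1$. Then in matching pennies, no nonequilibrium start converges to the equilibrium.*

*In particular, for an $\alpha$-divergence with $\alpha\neq\alpha_c$, APMD converges in all games from all fully mixed starts if and only if $\alpha_c<\alpha\le1$.*

As $T_\sigma\to\infty$, we have $\alpha_c\sim\theta(1-\theta)^{T_\sigma-1}$. For Hellinger or Jensen–Shannon perturbation and large $\mu$, one interval therefore serves games of every size, in contrast to reverse KL. For $\chi^2$ perturbation and large $\mu$, the algorithm already fails with two actions. The proof is in Appendix C.

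## 6. Related Literature

Perolat et al. (2021) introduced repeated anchor updates with KL perturbation. Reverse KL perturbation comes from the mutation-driven algorithms of Abe et al. (2022; 2023). The closest results to ours are Abe et al. (2023, Theorem 6.1) and Abe et al. (2024, Theorems 5.8 and 5.9), which assume exact solutions of the perturbed games. Yu et al. (2025) also analyze exact updates, with Bregman divergences, and Masaka et al. (2025) run reverse KL perturbation with finite intervals in extensive-form games. Our results contradict none of these works. They show that, for reverse KL, exactness cannot be relaxed to a game-independent interval. The finite-interval rates of Abe et al. (2024; 2025) concern Euclidean perturbation.

The ideal process is a $\varphi$-divergence proximal point method (Auslender and Haddou, 1995; Teboulle, 1997; Burachik and Iusem, 1999). That literature uses the kernel condition $1-1/x\le f'(x)\le\ln x$, which holds for the $\alpha$-divergences with $0\le\alpha\le1$. The use of $\mathrm{KL}(\pi^*,\cdot)$ as a Lyapunov function and the sign of $r$ come from that line of work. Identity (5) is a multistep form of the usual one-step KL decomposition, as in Abe et al. (2023, Equation 2). Theorem 4.1 shows that the kernel condition does not suffice for a truncated inner iteration.

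When $T_\sigma=1$, update (1) is multiplicative weights, whose divergence is due to Bailey and Piliouras (2018). For optimistic multiplicative weights, Cai et al. (2024) and Lazarsfeld et al. (2026) prove slow convergence, the latter through an analysis of energy dissipation. The obstruction here is permanent nonconvergence in a fixed game. The replicator dynamics of $\mathcal R_d$ is the Volterra lattice (Kac and van Moerbeke, 1975). Tracking log-probabilities along a cycle of pure strategies is a classical technique (Hofbauer and Sigmund, 1998).

## 7. Conclusion

This paper shows that a finite slingshot interval changes which perturbations make entropic APMD converge. For reverse KL, the interval must grow logarithmically with the size of the game, and this is tight on the cyclic game. We leave open the boundary case $\alpha=\alpha_c$, the thresholds for $\mu$ small relative to the payoffs, and whether reverse KL can fail for every fixed interval when the number of actions is bounded.

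## References

- Abe, K., Sakamoto, M., and Iwasaki, A. (2022). Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games. *UAI*.
- Abe, K., Ariu, K., Sakamoto, M., Toyoshima, K., and Iwasaki, A. (2023). Last-iterate convergence with full and noisy feedback in two-player zero-sum games. *AISTATS*.
- Abe, K., Ariu, K., Sakamoto, M., and Iwasaki, A. (2024). Adaptively perturbed mirror descent for learning in games. *ICML*; arXiv:2305.16610.
- Abe, K., Sakamoto, M., Ariu, K., and Iwasaki, A. (2025). Boosting perturbed gradient ascent for last-iterate convergence in games. *ICLR*.
- Auslender, A. and Haddou, M. (1995). An interior-proximal method for convex linearly constrained problems and its extension to variational inequalities. *Math. Programming* 71.
- Bailey, J. P. and Piliouras, G. (2018). Multiplicative weights update in zero-sum games. *EC*.
- Burachik, R. S. and Iusem, A. N. (1999). A generalized proximal point algorithm for the nonlinear complementarity problem. *RAIRO Oper. Res.* 33.
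- Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., and Zheng, W. (2024). Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*.
- Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*.
- Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*.
- Kac, M. and van Moerbeke, P. (1975). On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices. *Adv. Math.* 16.
- Lazarsfeld, J., Barakat, A., Piliouras, G., Varvitsiotis, A., and Wibisono, A. (2026). When and why is optimistic multiplicative weights slow? The geometry of energy dissipation. arXiv:2605.13242.
- Masaka, W., Sakamoto, M., Abe, K., Ariu, K., Sandholm, T., and Iwasaki, A. (2025). On the power of perturbation under sampling in solving extensive-form games. arXiv:2501.16600.
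- Perolat, J., et al. (2021). From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. *ICML*.
- Teboulle, M. (1997). Convergence of proximal-like algorithms. *SIAM J. Optim.* 7.
- Yu, E., et al. (2025). NashPG: A policy gradient method with iteratively refined regularization for finding Nash equilibria. arXiv:2510.18183.

## A. Proofs for Section 3

We will use the elementary bounds
$$1-\tfrac78\theta\le\lambda\le1-\tfrac34\theta,\qquad \sum_{t<n}(1-\theta)^{n-1-t}\lambda^{2t}\le\frac{4(1-\theta)^n}{\theta}.\tag{8}$$
On $[-4h,4h]$, the map $z\mapsto z-\theta g(z)$ fixes $0$ and has derivative $1-\theta+\theta r'(z)\in[0,\lambda]$.

### A.1. Proof of Lemma 3.1

Up to an additive constant for each player, (1) reads
$$u^{t+1}=u^t-\theta g(u^t)+\theta hq(\pi^t).\tag{9}$$
Since $\sum_j\sigma_{ij}e^{u^t_{ij}}=1$, the norm $\|u_i^t\|_\infty$ is at most the oscillation $\max_ju^t_{ij}-\min_ju^t_{ij}$. If this oscillation is at most $4h$, then the next one is at most $4h\lambda+2\theta h\le4h$. By induction, $\|u^t\|_\infty\le4h$.

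Call $u$ *admissible* if $\|u\|_\infty\le4h$ and $\sigma e^u$ is a strategy profile. Let $P$ subtract the $\sigma_i$-mean from each block, so that $Pq(\sigma)=a$. Put $\phi(z)=e^z-1-z$. For admissible $u$ we have $\langle\sigma_i,u_i\rangle=-\langle\sigma_i,\phi(u_i)\rangle$, and $\phi'=O(h)$ on $[-4h,4h]$. Hence, for admissible $u,u'$ and in either norm,
$$\|(I-P)(u-u')\|\le Ch\|u-u'\|,\qquad \|u-u'\|\le2\|P(u-u')\|.\tag{10}$$
Each coordinate of $q_i(\sigma e^u)-q_i(\sigma e^{u'})$ is at most $2\langle\sigma_{-i},|u_{-i}-u'_{-i}|\rangle$ in absolute value. Therefore the map
$$R(u)=P\big[h(q(\sigma e^u)-q(\sigma))+r(u)\big]$$
satisfies $R(0)=0$ and $\|R(u)-R(u')\|\le Ch\|P(u-u')\|$.

Applying $P$ to (9) gives
$$Pu^{t+1}=(1-\theta)Pu^t+\eta a+\theta R(u^t).\tag{11}$$
Successive differences of $Pu^t$ thus contract by the factor $1-\theta+C\theta h\le\lambda$, and the first difference is $\eta a$. With (10), this proves $\|u^{t+1}-u^t\|\le2\eta\lambda^t\|a\|$. Summing and using (8) gives $\|u^t\|\le3hb_t\|a\|$.

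Unrolling (11) gives
$$Pu^t-hb_ta=\sum_{s<t}\theta(1-\theta)^{t-1-s}R(u^s),$$
whose norm is at most $Ch^2b_t\|a\|$. Consequently
$$P(u^{t+1}-u^t)=\theta\big(ha-Pu^t+R(u^t)\big)=\eta(1-\theta)^ta+O(\eta h\|a\|).$$
By (10), removing $P$ preserves both estimates. ∎

### A.2. Proof of Lemma 3.2

We have $\langle\pi_i^t,u_i^{t+1}-u_i^t\rangle=-\mathrm{KL}(\pi_i^t,\pi_i^{t+1})$. Averaging (9) against $\pi_i^t$ therefore identifies its additive constant, and gives (3). Substituting $g(z)=z-r(z)$ and unrolling gives (4).

For an equilibrium $\pi^*$ and any profile $\pi$, direct expansion shows that
$$\langle\pi^*,a(\pi)\rangle=\pi_1^{*\top}A\pi_2-\pi_1^\top A\pi_2^*=\sum_{i,j}\pi_{ij}|a_{ij}(\pi^*)|.\tag{12}$$
The left side of (5) equals $\langle\pi^*,u^n\rangle$, so (4) and (12) give (5).

Next, normalization gives
$$\langle\pi_i^t,g(u_i^t)\rangle=\sum_j\sigma_{ij}\chi(u_{ij}^t),\qquad \chi(z)=e^zg(z)-e^z+1=\tfrac\alpha2z^2+O(|z|^3),$$
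$$\mathrm{KL}(\pi_i^t,\pi_i^{t+1})=\sum_j\pi_{ij}^t\,\phi(u_{ij}^{t+1}-u_{ij}^t).$$
By Lemma 3.1, these expressions yield $|m_i^t|\le C\theta h^2V$, and hence $|M_i|\le Ch^2V$. Summed over the players, they yield
$$\langle\pi^t,g(u^t)\rangle=\tfrac12h^2V\big(\alpha b_t^2+O(h)\big),\qquad \mathrm{KL}(\pi^t,\pi^{t+1})=\tfrac12\eta^2V\big((1-\theta)^{2t}+O(h)\big).$$
Since
$$\sum_{t<n}(1-\theta)^{n-1-t}\theta^2(1-\theta)^{2t}=\theta(1-\theta)^{n-1}b_n=B\alpha_c,$$
we obtain (6).

For reverse KL, $g(z)=1-e^{-z}$ and $\chi\equiv0$, so $m_i^t=-\mathrm{KL}(\pi_i^t,\pi_i^{t+1})$. The last bound of Lemma 3.1 gives $-C\eta^2\lambda^{2t}V\le m_i^t\le0$. With (8), this proves the lower bound in (7). Keeping only the term $t=0$ of $M$ proves the upper bound. ∎

## B. Proofs for Section 4

### B.1. Proof of Lemma 4.3

Write $L_j=-\ln\sigma_j$, and set
$$K_1=\frac1{1-e^{-0.4c_1}},\qquad K=C_1(9K_1+3),\qquad U=\frac{(K+2)d}{c_1}.$$
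In this proof, $O(\cdot)$ depends only on $c_1$ and $C_1$, and $d$ is large. Let $\Omega_j$ be the set of strategies satisfying
$$\sigma_j\ge\tfrac12,\qquad L_{j-1}\le d,\qquad L_{j+1}\ge10\ln d,$$
$$L_{j+s}\ge\Big(4+\frac{10(d-s)}d\Big)\ln d\qquad(2\le s\le d-2),$$
$$L_{j+s}\le U+K(d-s)\qquad(1\le s\le d-2).$$
A concentrated strategy lies in some $\Omega_j$. A *stage* starts at a point of $\Omega_j$ and ends the first time that $\sigma_{j+1}\ge1/2$. It suffices to show that the stage ends in $\Omega_{j+1}$, and that $a_{j+1}\ge0.44$ before it ends.

**During the stage.** Call the actions $j+2,\dots,j+d-2$ *dormant*. We prove by induction that, up to and including the end of the stage,
$$\sigma_j\ge0.45\quad\text{and every dormant probability is at most }d^{-3}.\tag{13}$$
This holds at the start. Suppose it holds at the beginning of each step taken so far. In these steps $a_{j+1}=\sigma_j-\sigma_{j+2}\ge0.44$. By (T1),
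$$0.4c_1\le u_{j+1}\le\beta(\sigma_j+0.01)\le0.01,\qquad u_{j-1}\le-\beta(\sigma_j-0.02)\le-0.4c_1 .$$
These inequalities have three consequences.

1. The number of steps is at most $(U+Kd)/(0.4c_1)=O(d)$.
2. The sums of $\sigma_{j+1}$ and of $\sigma_{j-1}$ over these steps are each at most $K_1$, by comparison with a geometric series.
3. We have $u_{j+1}+2u_{j-1}\le0$, so $\sigma_{j+1}\sigma_{j-1}^2\le d^{-10}$ persists.

Since $a_j^2\le1-\sigma_j$ and all $|a_l|\le1$, we also have
$$V\le4(1-\sigma_j)\le4(\sigma_{j-1}+\sigma_{j+1}+d^{-2}).$$
Thus the sum of $V$ over these steps is at most $8K_1+1$.

After these steps, $\sigma_{j-1}\le1/2$ and $\sigma_{j+1}\le e^{0.01}/2<0.51$. By item 3, one of the two is at most $d^{-3}$. By the upper bound in (T2), $L_{j+2}$ has fallen by at most $C_1K_1$. Every other dormant action has a dormant predecessor, so its $L$ has fallen by at most $O(d^{-2})$. All dormant $L$'s began above $4\ln d$, so they remain above $3\ln d$. It follows that $\sigma_j\ge0.49-d^{-2}\ge0.45$. This proves (13), and item 1 shows that the stage ends.

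**At the end of the stage.** We verify the conditions of $\Omega_{j+1}$. The first two hold because $\sigma_{j+1}\ge1/2$ and $\sigma_j\ge0.45$. The third holds because
$$L_{j+2}\ge(14-20/d)\ln d-C_1K_1\ge10\ln d.$$

At the beginning of the last step, $\sigma_{j+1}\ge0.49$, and so $V\ge2(0.49)(0.44)^2>1/6$. For $3\le s\le d-2$, (T2) shows that $L_{j+s}$ has risen during the stage by at least
$$\frac{16\ln d}d-O(d^{-2})\ge\frac{10\ln d}d .$$
For $2\le s\le d-2$, the lower bound in (T2) shows that $L_{j+s}$ has risen by at most $C_1(K_1+8K_1+1)\le K$. These are the required changes, since the relative position of each such action moves from $s$ to $s-1$.

It remains to check action $j-1$, whose new relative position is $d-2$. Item 3 gives
$$L_{j-1}\ge5\ln d-1\ge(4+20/d)\ln d.$$
For the upper bound, let $\Lambda\le U+Kd$ be the initial value of $L_{j+1}$. Since $u_{j+1}\le1$, the stage has at least $\Lambda-1$ steps. Sum (T3) over the stage, using that $L_{j-1}\le d$ initially and $L_{j+1}\ge0$ finally. At the end,
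$$L_{j-1}\le\Lambda+d-c_1(\Lambda-1)+C_1(8K_1+2)\le(1-c_1)U+Kd+d+K\le U .$$
Hence the stage ends in $\Omega_{j+1}$. ∎

### B.2. Proof of Lemma 4.4

By symmetry, $M_1=M_2=M/2$. Take $h_0$ small enough that $\sigma/2\le\pi^t\le2\sigma$ coordinatewise, and that $r(z)\ge(1-\alpha)z^2/4$ for $|z|\le4h$.

Lemma 3.1 gives (T1) with $\beta=hb_n\in[\eta,h]$. Equation (4) and $r\ge0$ give
$$u_j^n\ge-2h\sigma_{j+1}-Ch^2V,$$
which is the lower bound in (T2).

For (T3), suppose $a_{j+1}\ge2/5$. Since $n\ge2$, Lemma 3.1 gives $u_{j+1}^{n-1}\ge\eta/3$. Add (4) for the actions $j+1$ and $j-1$, and use $a_{j+1}(\pi)+a_{j-1}(\pi)=\pi_{j-2}-\pi_{j+2}$. Keeping only the term $r(u_{j+1}^{n-1})$ among the values of $r$, we get
$$u^n_{j+1}+u^n_{j-1}\ge\frac{(1-\alpha)\theta\eta^2}{36}-2h\sigma_{j+2}-Ch^2V.$$

For the final assertion, let $N=\sigma_{j-1}+\sigma_{j+1}\le1$. By (3),
$$|u_j^{t+1}|\le\lambda|u_j^t|+2\eta N+|m_1^t|.$$
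Hence
$$|u_j^t|\le3hN+\rho_t,\qquad\rho_t=\sum_{s<t}\lambda^{t-1-s}|m_1^s|,$$
and therefore $r(u_j^t)\le C(h^2N+\rho_t^2)$. We also have
$$ha_j(\pi^t)+Ch^2N\le2h\sigma_{j-1}-\tfrac h2\sigma_{j+1}+Ch^2N\le3h\sigma_{j-1}.$$
Substituting into (4) gives
$$u_j^n\le3h\sigma_{j-1}+\frac M2+C\sum_{t<n}\omega_t\rho_t^2 .\tag{14}$$

For reverse KL, Lemma 3.2 gives $\rho_t\le C\theta h^2V\lambda^t$. By (8) and $V\le2$, the last term of (14) is at most $Ch^2\eta^2(1-\theta)^nV$. By (7), $M/2\le-\eta^2(1-\theta)^nV/8$. This proves the first case for an absolute $h_0$.

For general $f$, we have $\rho_t\le Ch^2V$, so the last term of (14) is at most $Ch^4V$. If $\alpha<\alpha_c$ and $h$ is small enough, (6) gives $M/2\le-h^2B(\alpha_c-\alpha)V/8$. This proves the second case. ∎

### B.3. Proof of Lemma 4.5

The descent inequality for $\pi^\circ$ shows that $V(\sigma^k)\to0$ and that $\mathrm{KL}(\pi^\circ,\sigma^k)$ is bounded. Let $\hat\sigma$ be a cluster point of $(\sigma^k)$, and let $S$ be the support of $\pi^\circ$.

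Boundedness implies that the support of $\hat\sigma$ contains $S$. Since $V(\hat\sigma)=0$, the advantages $a_{ij}(\hat\sigma)$ vanish on that support. Thus $\langle\pi^\circ,a(\hat\sigma)\rangle=0$. By (12) and the positive margin, the support of $\hat\sigma$ is exactly $S$.

For small $\varepsilon>0$, the profile $\pi^\varepsilon=(1-\varepsilon)\pi^\circ+\varepsilon\hat\sigma$ is an equilibrium. Indeed, each player's actions in $S$ have equal payoffs, and the other actions remain strictly worse. The descent inequality then shows that $\langle\pi^\circ,\ln\sigma^k\rangle$ and $\langle\pi^\varepsilon,\ln\sigma^k\rangle$ both converge. By linearity, so does $\langle\hat\sigma,\ln\sigma^k\rangle$.

Hence $\mathrm{KL}(\hat\sigma,\sigma^k)$ converges. Its limit is zero along a subsequence, so $\sigma^k\to\hat\sigma$. Within each interval, $\|u^t\|_\sigma\le3h\sqrt V\to0$, so also $\pi^t\to\hat\sigma$.

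Finally, suppose $a_{ij}(\hat\sigma)>0$ for some action. In (4), we have $r\ge0$, $M_i\to0$ and $\sum_t\omega_t\ge\theta$. Therefore
$$\ln(\sigma_{ij}^{k+1}/\sigma_{ij}^k)\ge\eta a_{ij}(\hat\sigma)/2$$
for all large $k$. This is impossible for probabilities, so $\hat\sigma$ is an equilibrium. ∎

### B.4. Proof of Theorem 4.1

(i) The hypothesis says that $\gamma\ge100\ln d/d$ in Lemma 4.4. The other constants in that lemma do not depend on $n$ or $d$, so Lemma 4.3 applies for $d\ge d_0(\eta,\mu)$. Within each interval, each player's strategy is within $8h$ of its slingshot in $\ell^1$. Thus
$$\mathrm{GAP}(\pi^t)=2\max_ja_j(\pi^t)\ge2(0.44-8h)\ge4/5 .$$

(ii) Let $\pi^\circ$ have margin $\delta$. Every equilibrium $\pi^*$ near it has margin at least $\delta/2$. All bracketed terms in (5) are nonnegative, and we claim that
$$h\pi_{ij}^t|a_{ij}(\pi^*)|+\pi_{ij}^*r(u_{ij}^t)\ge\tfrac\delta8\sigma_{ij}(u_{ij}^t)^2 .$$
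If $\pi_{ij}^*\ge\delta/2$, this follows from $r(z)\ge z^2/4$. Otherwise $|a_{ij}(\pi^*)|\ge\delta/2$, and it follows from $\pi^t_{ij}\ge\sigma_{ij}/2$ and $(u_{ij}^t)^2\le16h^2\le2h$.

Take $c_0\le1/4$. Then $b_{n-1}\ge1/2$, and Lemma 3.1 gives $\|u^{n-1}\|_\sigma^2\ge h^2V/16$. Keeping only $t=n-1$ in (5) and applying (7), we obtain
$$\mathrm{KL}(\pi^*,\sigma^k)-\mathrm{KL}(\pi^*,\sigma^{k+1})\ge\theta h^2V\Big(\frac\delta{128}-C(1-\theta)^n\Big)\ge\frac{\theta h^2\delta}{256}V$$
for a small enough absolute $c_0$. Lemma 4.5 completes the proof. ∎

### B.5. Proof of Corollary 4.2

For (a), take logarithms in the two conditions of Theorem 4.1, with $\delta=1/d$.

For (b), choose $d=e^{O(T_\sigma)}$ satisfying Theorem 4.1(i), and replace one action of $\mathcal R_d$ by $d^{14}$ identical copies for each player. Update (1) depends only on payoffs and on the ratios $\pi_{ij}/\sigma_{ij}$. From the uniform start, the copies therefore keep equal probabilities, and merging them gives a trajectory of APMD in $\mathcal R_d$ with the same gap. Every other action initially has probability $1/(d^{14}+d-1)$, so the merged start is concentrated.

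For (c), Lemmas 3.1, 3.2 and 4.4 concern a single interval, and Lemma 4.3 allows $\beta$ to vary with $k$. For a bounded schedule, choose $d$ according to $\sup_kn_k$ and argue as in (b). If $n_k\to\infty$, the descent inequality of Appendix B.4 holds for all large $k$ in any fixed game, and Lemma 4.5 applies. ∎

## C. Proof of Theorem 5.1

In this appendix, $O(\cdot)$ may depend on $f,\theta,n$, and $h$ is small in terms of these.

**(i)** In both cases $r\ge0$ near zero; for KL divergence, $r\equiv0$. By (6), $M\ge h^2B(\alpha-\alpha_c)V/4$. Thus (5) gives the hypothesis of Lemma 4.5 for every equilibrium.

**(ii)** The constant $\gamma>0$ in the second case of Lemma 4.4 does not depend on $d$. It exceeds $100\ln d/d$ for large $d$, and we conclude as in Theorem 4.1(i).

**(iii)** Let $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Write the two slingshot strategies as $\big(\frac{1+x}2,\frac{1-x}2\big)$ and $\big(\frac{1+y}2,\frac{1-y}2\big)$, with $x=\tanh X$ and $y=\tanh Y$. For the uniform equilibrium $\pi^*$,
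$$H:=\mathrm{KL}(\pi^*,\sigma)=\ln\cosh X+\ln\cosh Y,\qquad \mathrm{GAP}(\sigma)=|x|+|y|,$$
$$V=y^2(1-x^2)+x^2(1-y^2),\qquad E:=\sum_{i,j}\pi_{ij}^*a_{ij}^2=y^2(1+x^2)+x^2(1+y^2).$$
Let $\Delta$ denote the change over one interval. Lemma 3.1, (5) and (6) give, uniformly in $(X,Y)$,
$$\Delta X=hb_ny+O(h^2),\qquad\Delta Y=-hb_nx+O(h^2),$$
$$\Delta H=\tfrac12h^2B\big[(\alpha-1)E-(\alpha-\alpha_c)V\big]+O(h^3).$$

We cancel the term in $V$ by correcting $H$. Fix $Q\ge1$ with $3|\alpha-\alpha_c|/Q\le(\alpha-1)/4$, and define
$$w=\tanh(Y/Q)\tanh X-\tanh(X/Q)\tanh Y.$$
This function and its derivatives up to order two are bounded. Hence $\Delta w=hb_nD+O(h^2)$, where $D=y\,\partial_Xw-x\,\partial_Yw$. Differentiation gives
$$|D-V|\le|\tanh(Y/Q)-y|\,(1-x^2)+|\tanh(X/Q)-x|\,(1-y^2)+2/Q .$$
Each of the first two terms tends to zero as $\max(|X|,|Y|)\to\infty$. So there is $H_0$ such that $H\ge H_0$ implies $|D-V|\le3/Q$ and $E\ge1/2$.

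Put $W=H+\frac{hB(\alpha-\alpha_c)}{2b_n}w$. For small $h$ we have $|W-H|\le1$. Whenever $H\ge H_0$,
$$\Delta W=\tfrac12h^2B\big[(\alpha-1)E+(\alpha-\alpha_c)(D-V)\big]+O(h^3)\ge\frac{h^2B(\alpha-1)}{16}.$$
If $H\ge H_0+2$ initially, then by induction $W\ge H_0+1$ and $H\ge H_0$ at every slingshot, and $W\to\infty$. Thus $\max(|X|,|Y|)\to\infty$. Within an interval, $X$ and $Y$ change by $O(h)$, so $\liminf_t\mathrm{GAP}(\pi^t)\ge1$. The excluded starts lie in the compact set $\{H\le H_0+2\}$.

**(iv)** For KL divergence in matching pennies, (5) reduces to $\Delta H=-M$. By (6), this is nonnegative when $\alpha_c>1$ and $h$ is small. So $H$ never falls below its positive initial value.

For an $\alpha$-divergence with $\alpha\ne\alpha_c$, parts (i)–(iv) exhaust all cases, which proves the final assertion. ∎
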